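# Universal Queries under the GCWA\*-Semantics: Tight Bounds for Weakly Acyclic Frontier-Guarded Target Tgds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GCWA\*-semantics for relational data exchange answers a query on the solutions that arise from minimal solutions by repeated unions and minimal extensions. Hernich proved that universal queries have polynomial-time data complexity under this semantics if the schema mapping consists of packed source-to-target tgds. This article studies how far that result extends to mappings with target constraints.

We give a fixed mapping, with packed source-to-target tgds and five full guarded target tgds, for which a fixed universal query is EXPTIME-hard. Polynomial-time evaluation is thus impossible, without any complexity assumption. The bound is tight. For arbitrary source-to-target tgds together with a weakly acyclic set of frontier-guarded target tgds, universal queries have data complexity in EXPTIME, and their combined complexity is 2EXPTIME-complete. Adding one key, or one full tgd that is not frontier-guarded, can make the problem undecidable. The upper bounds replace the minimality tests of the semantics by a parity condition on chains of solutions.

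## 1. Introduction

In relational data exchange, a *schema mapping* $M=(\sigma,\tau,\Sigma)$ specifies how data over a source schema $\sigma$ is to be represented over a target schema $\tau$ [11]. The set $\Sigma$ usually has two parts. Source-to-target tuple generating dependencies (st-tgds) say which data must be transferred. Target constraints, such as target tgds (t-tgds) and keys, say what a legal target database looks like. A source instance typically has many *solutions*, so one intersects the answers to a query over a set of solutions. For non-monotonic queries, much depends on the choice of this set.

Hernich [14] proposed the set of *GCWA\*-solutions*. It is invariant under logical equivalence of mappings, and it allows an existential quantifier to have several witnesses. For st-tgds alone, it consists of the unions of minimal solutions. In the presence of t-tgds, such a union need not be a solution. It is then extended minimally to a solution, and the process is repeated.

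**Example 1.1.** Let $M$ copy two source relations to $\mathrm{Ready}$ and $\mathrm{Next}$, and impose the t-tgds
$$\mathrm{Ready}(x)\to\exists z\,\mathrm{Pick}(x,z),\qquad \mathrm{Next}(x,y)\wedge\mathrm{Pick}(x,0)\wedge\mathrm{Pick}(x,1)\to\mathrm{Ready}(y).$$
Suppose the source supplies $\mathrm{Ready}(a_0)$ and a $\mathrm{Next}$-path $a_0,\dots,a_n$. A minimal solution picks one value for $a_0$. The union of the minimal solutions that pick $0$ and $1$ violates the second t-tgd. A minimal extension of it adds $\mathrm{Ready}(a_1)$ and picks one value for $a_1$. The atom $\mathrm{Ready}(a_n)$ appears only after $n$ such rounds. Hence no fixed number of rounds suffices to answer the query $\neg\mathrm{Ready}(x)$.

The main algorithmic result of [14] is that *universal queries* can be evaluated in polynomial time for every fixed mapping defined by *packed* st-tgds. For arbitrary st-tgds, [14] gives a co-NP upper bound. It also shows that $\exists^*\forall$ queries can be undecidable. These results concern mappings without target constraints, for which the iteration plays no role. We are not aware of a published upper bound for universal queries that covers the iteration.

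This article first shows that the polynomial-time result does not survive the addition of full guarded t-tgds. With five such t-tgds, and with st-tgds that have one atom on each side, the query $\forall x\,(\mathrm{Tree}(x)\to\mathrm{Acc}(x))$ is EXPTIME-hard in data complexity (Theorem 4.1). If full guarded t-tgds are combined with one key, or with one unrestricted full t-tgd, a fixed universal query can be undecidable (Theorem 4.2).

The main result (Theorem 5.1) is a matching upper bound. For arbitrary st-tgds together with a weakly acyclic set of frontier-guarded t-tgds, universal queries can be evaluated in exponential time. The combined complexity for this class is 2EXPTIME-complete (Corollary 5.2).

The upper bound has to deal with arbitrarily large solutions and arbitrarily many rounds. Moreover, each round involves a minimality test, which quantifies over all subinstances. Handling that quantifier by a subset construction for tree automata would cost a second exponential in the data. We therefore do not test minimality. We ask only that the number of chains of solutions between an instance and its extension be *odd*. This weaker condition still produces only GCWA\*-solutions, and it can be handled by linear algebra.

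Related semantics have much lower complexity under weak acyclicity. The supported solutions of Calautti et al. [4] give co-NP data complexity for all first-order queries. For minimal models of weakly acyclic $\mathcal{ELIO}$ ontologies, Di Stefano et al. [10] show that concept satisfiability is $\Sigma_2^p$-complete in data complexity. Closest to our EXPTIME lower bound is that of Benedikt et al. [3] for inference from visible relations, a setting without minimality. Our reductions follow ideas from Datalog containment [2, 18] and from guarded logic with functional relations [13].

The upper bound borrows several tools. Unravellings and partial query matches are standard for guarded rules and Datalog [5, 6]. The parity argument is a form of the classical vanishing of the Möbius function under decreasing retractions [16; 12, Section 10]. Counting modulo two on tree decompositions is familiar from [9], and our final step is the zero test for weighted tree automata [17].

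Section 2 fixes notation, and Section 3 characterizes GCWA\*-solutions as fixed points. Section 4 contains the lower bounds, and Section 5 the upper bounds.

## 2. Preliminaries

### 2.1. Databases and Queries

Fix an infinite set $\mathit{Const}$ of constants, also called values. An *instance* $T$ is a finite set of atoms $R(\bar a)$ with $\bar a$ over $\mathit{Const}$, and $\operatorname{dom}(T)$ is the set of values in $T$. We do not need nulls, since the GCWA\*-semantics refers only to ground instances.

Formulas may contain constants, and $\operatorname{dom}(q)$ is the set of constants in $q$. As in [14], the answers to $q$ on $T$ and the quantifiers of $q$ range over $\operatorname{dom}(T)\cup\operatorname{dom}(q)$. A *universal query* has the form $q(\bar x)=\forall\bar y\,\chi(\bar x,\bar y)$ with $\chi$ quantifier-free.

### 2.2. Data Exchange

A *tgd* is the universal closure of a formula
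$$\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z),$$
where the *body* $\varphi$ and the *head* $\psi$ are nonempty conjunctions of relational atoms with exactly the displayed variables. The tuple $\bar x$ is the *frontier*. An *st-tgd* has its body over $\sigma$ and its head over $\tau$. A *t-tgd* has both over $\tau$. A tgd is

- *full* if $\bar z$ is empty;
- *guarded* if some body atom contains all of $\bar x,\bar y$;
- *frontier-guarded* if some body atom contains all of $\bar x$;
- *packed* if any two distinct head atoms share a variable of $\bar z$.

In particular, a tgd with one head atom is packed. The only *keys* we use have the form $R(x,y)\wedge R(x,y')\to y=y'$ with $R\in\tau$.

The *dependency graph* of a set of t-tgds has the argument positions of the relations in $\tau$ as vertices. For each t-tgd, each frontier variable $x$, and each body position of $x$, there is an edge from that position to every head position of $x$. There is also a *special* edge from it to every head position of an existential variable. The set is *weakly acyclic* if no cycle contains a special edge [11]. Every set of full t-tgds is weakly acyclic, and so is the set in Example 1.1.

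A *solution* for a source instance $S$ under $M=(\sigma,\tau,\Sigma)$ is an instance $T$ over $\tau$ with $S\cup T\models\Sigma$. We omit $M$ and $S$ when they are clear.

### 2.3. The GCWA\*-Semantics

A *minimal extension* of an instance $Y$ is an inclusion-minimal member of the set of solutions that contain $Y$. Let $\mathcal F$ be the least family of instances that contains $\emptyset$, is closed under binary unions, and contains all minimal extensions of its members. The *GCWA\*-solutions* are the solutions in $\mathcal F$.

This is the definition of [14, Section 5], where $\mathcal F$ is generated in stages. The first stage consists of the minimal solutions, which are the minimal extensions of $\emptyset$.

Let $\mathit{cert}(q,M,S)$ be the intersection of the sets $q(T)$ over all GCWA\*-solutions $T$. For fixed $M$ and $q$, the problem $\mathrm{Eval}(M,q)$ asks, given $S$ and $\bar t$, whether $\bar t\in\mathit{cert}(q,M,S)$. For *combined complexity*, $M$ and $q$ are part of the input.

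## 3. GCWA\*-Solutions as Fixed Points

Fix $M$ and $S$. The *kernel* $\ker(W)$ of a solution $W$ is the union of all members of $\mathcal F$ that are contained in $W$.

**Lemma 3.1.** *The kernel of every solution is a GCWA\*-solution.*

*Proof.* The union is finite, so $\ker(W)\in\mathcal F$. Since $W$ is a finite solution containing $\ker(W)$, it contains a minimal extension $X$ of $\ker(W)$. Then $X\in\mathcal F$, so $X=\ker(W)$. ∎

A *selector* is a map $K$ from solutions to solutions such that $K(W)\subseteq W$, and $K(W)\subseteq K(W')$ whenever $W\subseteq W'$.

**Proposition 3.2.** *A solution $W$ is a GCWA\*-solution if and only if $K(W)=W$ for every selector $K$.*

*Proof.* *"If" direction:* By Lemma 3.1, $\ker$ is a selector, and its fixed points are GCWA\*-solutions.

*"Only if" direction:* Given $K$, let $\mathcal F'$ consist of the instances $Y$ such that $Y\subseteq K(W)$ for every solution $W\supseteq Y$. This family contains $\emptyset$ and is closed under unions. Let $X$ be a minimal extension of some $Y\in\mathcal F'$. Then $Y\subseteq K(X)\subseteq X$, so $K(X)=X$. For every solution $W\supseteq X$ we get $X=K(X)\subseteq K(W)$, so $X\in\mathcal F'$. Thus $\mathcal F\subseteq\mathcal F'$, and every solution in $\mathcal F'$ is fixed by $K$. ∎

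In the language of finite posets, the GCWA\*-solutions are what remains of the solutions after removing down beat points; see [19, 7].

All our lower bounds use mappings of one simple form. A *generator mapping* consists of copying st-tgds $R_0(\bar x)\to R(\bar x)$, one st-tgd
$$\mathrm{Seed}(u)\to\exists\bar z\,G(\bar z),$$
full t-tgds, and possibly keys. The relation $G$ must occur in no other head. All these st-tgds are packed.

We always take $\mathrm{Seed}$ to be nonempty, and we describe a source instance by listing the copied atoms. For a finite set $\Gamma$ of $G$-atoms, let $\operatorname{cl}(\Gamma)$ be the least instance that contains $\Gamma$ and the copied atoms and satisfies the t-tgds.

**Lemma 3.3.** *Under a generator mapping, the GCWA\*-solutions are exactly the instances $\operatorname{cl}(\Gamma)$ with $\Gamma\ne\emptyset$ that satisfy the keys.*

*Proof.* Subinstances inherit keys. Hence mapping a solution to the closure of its $G$-atoms is a selector. By Proposition 3.2, every GCWA\*-solution has the stated form.

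Conversely, let $\operatorname{cl}(\Gamma)$ satisfy the keys, with $\Gamma\neq\emptyset$. For $g\in\Gamma$, the instance $\operatorname{cl}(\{g\})$ is a solution. It is minimal, because any solution inside it must contain its only $G$-atom. Finally, $\operatorname{cl}(\Gamma)$ is a minimal extension of the union of these minimal solutions. ∎

## 4. Lower Bounds for Query Evaluation

### 4.1. Guarded Target Tgds

**Theorem 4.1.** *There is a mapping $M$, consisting of packed st-tgds and five full guarded t-tgds, such that $\mathrm{Eval}(M,q)$ is EXPTIME-hard for $q=\forall x\,(\mathrm{Tree}(x)\to\mathrm{Acc}(x))$.*

By the time hierarchy theorem, this problem is not in PTIME. So $q$ also cannot be answered in polynomial time from any solution that is materialized in polynomial time.

*Proof.* It is EXPTIME-hard to decide whether a nondeterministic bottom-up tree automaton accepts all terms [17; 8, Section 1.7]. By the usual binary encoding, we may assume that all letters are nullary or binary. By adding an unreachable state, we may also assume that every binary letter has a transition. Write $\delta(s)$ for the set of states reachable on a term $s$.

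Let $\gamma$ abbreviate $G(x,y,y',i,j,p,p',r)\wedge\mathrm{Tr}(i,j,p,p',r)$. Let $M$ be the generator mapping with the t-tgds
$$
\begin{aligned}
\gamma\wedge\mathrm{First}(i)\wedge\mathrm{Tree}(y)\wedge\mathrm{Tree}(y')&\to\mathrm{Done}(x,y,y',i),\\
\gamma\wedge\mathrm{Done}(x,y,y',i)&\to\mathrm{Done}(x,y,y',j),\\
\mathrm{Done}(x,y,y',j)\wedge\mathrm{Last}(j)&\to\mathrm{Tree}(x),\\
\gamma\wedge\mathrm{St}(y,p)\wedge\mathrm{St}(y',p')&\to\mathrm{St}(x,r),\\
\mathrm{St}(x,p)\wedge\mathrm{Fin}(p)&\to\mathrm{Acc}(x).
\end{aligned}
$$
Given an automaton, we copy the following atoms from the source:

- $\mathrm{Fin}(p)$ for each final state $p$.
- $\mathrm{Tree}(a)$ for each nullary letter $a$, and $\mathrm{St}(a,p)$ for each $p\in\delta(a)$.
- For each binary letter $f$ with transitions $f(p_k,p'_k)\to r_k$ ($1\le k\le n$), the atoms $\mathrm{First}(f_0)$, $\mathrm{Last}(f_n)$ and $\mathrm{Tr}(\bar e_{f,k})$. Here $f_0,\dots,f_n$ are new constants and $\bar e_{f,k}=(f_{k-1},f_k,p_k,p'_k,r_k)$.

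By Lemma 3.3, it suffices to show that $q$ holds in all instances $\operatorname{cl}(\Gamma)$ with $\Gamma\neq\emptyset$ if and only if the automaton accepts all terms.

*"If" direction:* Say that a value $b$ *covers* a term $s$ if $\mathrm{St}(b,p)\in\operatorname{cl}(\Gamma)$ for all $p\in\delta(s)$. We show, by induction on the derivation of $\mathrm{Tree}(b)$, that $b$ covers some term. This is clear for copied atoms.

Otherwise, trace the derivation back through the first three t-tgds. This gives a letter $f$ and previously derived atoms $\mathrm{Tree}(c)$ and $\mathrm{Tree}(c')$ such that $G(b,c,c',\bar e_{f,k})\in\Gamma$ for *every* $k$. If $c$ and $c'$ cover $s$ and $s'$, the fourth t-tgd ensures that $b$ covers $f(s,s')$. Since every term is accepted, $\mathrm{Tree}(b)$ implies $\mathrm{Acc}(b)$.

*"Only if" direction:* Suppose a term $s_0$ is rejected. Put $b_a=a$ for nullary letters $a$, and choose a new constant $b_s$ for every other subterm $s$ of $s_0$. Let $\Gamma$ contain $G(b_s,b_{s'},b_{s''},\bar e_{f,k})$ for all subterms $s=f(s',s'')$ and all $k$. Add one $G$-atom over new constants, so that $\Gamma\ne\emptyset$.

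By induction on $s$, the instance $\operatorname{cl}(\Gamma)$ contains $\mathrm{Tree}(b_s)$, and it contains $\mathrm{St}(b_s,p)$ exactly for $p\in\delta(s)$. So it does not contain $\mathrm{Acc}(b_{s_0})$, and $q$ fails. ∎

### 4.2. Keys and Unguarded Target Tgds

Consider the constraints
$$
\begin{aligned}
\theta_1&:\quad \mathrm{Pred}(x,y)\wedge\mathrm{Pred}(x,y')\to y=y',\\
\theta_2&:\quad \mathrm{Eq}(x,x')\wedge\mathrm{Pred}(x,y)\wedge\mathrm{Pred}(x',y')\to\mathrm{Eq}(y,y').
\end{aligned}
$$

**Theorem 4.2.** *There are a set $\Sigma$ of packed st-tgds and full guarded t-tgds, and a universal query $q$, such that $\mathrm{Eval}(M_i,q)$ is undecidable for both mappings $M_i=(\sigma,\tau,\Sigma\cup\{\theta_i\})$, $i=1,2$.*

*Proof.* We use two-counter machines. An instruction leads from a state $p$ to a state $r$ and does one of four things: it increments the first counter, decrements it if it is positive, checks that it is zero, or swaps the counters. It is undecidable whether a state $h$ is reachable from the configuration $(s,0,0)$ [15]. By adding states, we may assume that $s\neq h$, that $h$ occurs in an instruction, and that each pair $(p,r)$ has at most one instruction.

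Let $\gamma$ abbreviate $G(p,r,x,x',y)\wedge\mathrm{Conf}(p,x,y)$. Let $\Sigma$ define the generator mapping with the t-tgds
$$
\begin{aligned}
\gamma\wedge\mathrm{Inc}(p,r)&\to\mathrm{Conf}(r,x',y)\wedge\mathrm{Pred}(x',x),\\
\gamma\wedge\mathrm{Dec}(p,r)\wedge\mathrm{Pred}(x,x')&\to\mathrm{Conf}(r,x',y),\\
\gamma\wedge\mathrm{Zero}(p,r,x)&\to\mathrm{Conf}(r,x,y),\\
\gamma\wedge\mathrm{Swap}(p,r)&\to\mathrm{Conf}(r,y,x),\\
\mathrm{Pred}(x,y)&\to\mathrm{Pos}(x)\wedge\mathrm{Eq}(x,x),\\
\mathrm{Eq}(x,x')\wedge\mathrm{Pos}(x)&\to\mathrm{Pos}(x').
\end{aligned}
$$
The copied atoms are $\mathrm{Conf}(s,0,0)$ and, for each instruction, the appropriate one of $\mathrm{Inc}(p,r)$, $\mathrm{Dec}(p,r)$, $\mathrm{Zero}(p,r,0)$ and $\mathrm{Swap}(p,r)$. Thus $h$ and $0$ occur in every solution. Let
$$q(p,u)=\forall x\forall y\,\bigl(\mathrm{Conf}(p,x,y)\to\mathrm{Pos}(u)\bigr).$$
We show that $(h,0)\notin\mathit{cert}(q,M_i,S)$ if and only if $h$ is reachable.

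*"If" direction:* Regard natural numbers as constants, and take a run that reaches $h$. For each of its steps, from $(p,m,n)$ to $(r,m',n')$, put $G(p,r,m,m',n)$ into $\Gamma$.

Every $\mathrm{Pred}$-atom of $\operatorname{cl}(\Gamma)$ has the form $\mathrm{Pred}(m+1,m)$. So the key holds, $\mathrm{Eq}$ relates only equal values, and $\mathrm{Pos}(0)$ is absent. Whenever a counter has a value $m>0$, an earlier increment has produced $\mathrm{Pred}(m,m-1)$. Hence all configurations of the run are derived, and $q(h,0)$ fails in the GCWA\*-solution $\operatorname{cl}(\Gamma)$.

*"Only if" direction:* Let $q(h,0)$ fail in a GCWA\*-solution $\operatorname{cl}(\Gamma)$. A *descent* from $b$ is a $\mathrm{Pred}$-walk from $b$ to $0$. Suppose $b_0,\dots,b_n$ and $b'_0,\dots,b'_{n'}$ are descents from the same value, with $n<n'$. Then $\mathrm{Pos}(b'_n)$ holds. Under $\theta_1$ we get $b'_n=b_n=0$. Under $\theta_2$ we get $\mathrm{Eq}(b'_k,b_k)$ for all $k\le n$. Either way $\mathrm{Pos}(0)$ holds, a contradiction.

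So all descents from a value $b$ have the same length $|b|$. In particular $|0|=0$, and $\mathrm{Pred}(b,b')$ implies $|b|=|b'|+1$ if $b'$ has a descent. Induction on derivations now shows two things:

- Both arguments of every $\mathrm{Pred}$-atom have descents.
- For every atom $\mathrm{Conf}(p,b,c)$, the values $b,c$ have descents and $(p,|b|,|c|)$ is reachable.

Since some atom $\mathrm{Conf}(h,b,c)$ is present, $h$ is reachable. ∎

### 4.3. Combined Complexity

**Proposition 4.3.** *For mappings consisting of packed st-tgds and full frontier-guarded t-tgds, the combined complexity of evaluating quantifier-free queries is 2EXPTIME-hard.*

*Proof.* It is 2EXPTIME-hard to decide whether a Boolean monadic Datalog query $\Pi$ is contained in a Boolean union $U$ of conjunctive queries [2]. Let $R_1,\dots,R_k$ be the input relations, with arities $r_1,\dots,r_k\le r$. We use a generator mapping with the t-tgds
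$$G(x_1,\dots,x_r,u_0,u_1,\dots,u_{i-1},u_0,u_{i+1},\dots,u_k)\to R_i(x_1,\dots,x_{r_i})$$
for $1\le i\le k$. Every instance over $R_1,\dots,R_k$, including the empty one, is produced by some nonempty $\Gamma$.

Add the rules of $\Pi$, writing the goal as $\mathrm{Goal}(c)$ for a constant $c$. Add $\varphi\to\mathrm{Ans}(c)$ for the body $\varphi$ of each disjunct of $U$. These rules have at most one frontier variable, so they are frontier-guarded. By Lemma 3.3, the query $\mathrm{Goal}(c)\to\mathrm{Ans}(c)$ holds in all GCWA\*-solutions exactly if $\Pi$ is contained in $U$. ∎

## 5. Query Evaluation with Weakly Acyclic Frontier-Guarded Target Tgds

We now show that Theorem 4.1 and Proposition 4.3 are tight, even if the st-tgds are arbitrary and the t-tgds have existential quantifiers.

**Theorem 5.1.** *Let $M$ consist of st-tgds and a weakly acyclic set of frontier-guarded t-tgds, and let $q$ be a universal query. Then $\mathrm{Eval}(M,q)$ is in EXPTIME. If such $M$ and $q$ are part of the input, the problem is in 2EXPTIME.*

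**Corollary 5.2.** *For this class of mappings and queries, $\mathrm{Eval}(M,q)$ is EXPTIME-complete for some fixed $M$ and $q$, and the combined complexity is 2EXPTIME-complete.*

For the proof, fix $M$, $S$, $q(\bar x)=\forall\bar y\,\chi$ and $\bar t$. Let $w\geq1$ bound the number of variables in each tgd. Let $\Psi$ consist of the sentences $\exists\bar z\,\psi(\bar a,\bar z)$ for which an st-tgd $\varphi\to\exists\bar z\,\psi$ has a body match $\varphi(\bar a,\bar b)$ in $S$. The solutions are the instances that satisfy $\Psi$ and the t-tgds.

Let $C$ consist of the constants in $\Psi$, $\Sigma$, $q$ and $\bar t$, together with $|\bar y|$ further constants. Values outside $C$ are *anonymous*. The *view* of an instance $T$ consists of its atoms over $C$ and the set $\operatorname{dom}(T)\cap C$. Put $A=(\operatorname{dom}(T)\cap C)\cup\operatorname{dom}(q)$. The view is *refuting* if $\bar t$ is not over $A$, or if $\chi(\bar t,\bar b)$ is false in $T$ for some $\bar b$ over $A$. This depends only on the view.

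Permutations of $\mathit{Const}$ that fix the constants in $\Psi$ and $\Sigma$ preserve solutions, and hence GCWA\*-solutions. We can therefore move any falsifying assignment for $\bar y$ into $C$. This gives
$$\bar t\notin\mathit{cert}(q,M,S)\iff\text{some GCWA}^*\text{-solution has a refuting view.}\tag{1}$$

Sections 5.1 and 5.2 describe these views by tree-shaped derivations. Sections 5.3 and 5.4 make the description local, and Section 5.5 gives the algorithm.

### 5.1. Histories

A *frame* is a finite nonempty tree in which each node $u$ has a *bag* $D_u$ of at most $w$ anonymous values. The nodes whose bags contain a given value must form a connected subtree. For an edge $e=uv$, let $D_e=D_u\cap D_v$. A tuple, atom or formula is *over $u$* if its values lie in $D_u\cup C$. Being *over $e$* is defined likewise.

A *configuration* of a frame consists of a subforest and, for each component $P$ of it, a solution called the *world* of $P$. Every atom of this world must be over some node of $P$. We write $Z\le Z'$ if the forest of $Z$ is contained in that of $Z'$, and each world of $Z$ is contained in the world of the enclosing component of $Z'$. This is a partial order on a finite set.

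Separate components represent solutions that have been derived independently. Joining components represents taking their union and extending it.

**Definition 5.3 (history).** A *history* is a sequence $Z_0<\dots<Z_m$ of configurations of a frame, where the forest of $Z_0$ is empty and the forest of $Z_m$ is the whole tree. Its *result* is the world of $Z_m$. For $1\le j\le m$, let
$$\mathcal P_j=\{Z\mid Z_{j-1}\le Z\le Z_j,\ Z\text{ has the same forest as }Z_j\}.$$
Let $n_j$ be the number of chains (totally ordered subsets) of $\mathcal P_j$ that contain $Z_j$. The history is *tight* if $\mathcal P_j=\{Z_j\}$ for all $j$. It is *odd* if all $n_j$ are odd.

Tightness expresses that all extensions are minimal. Every tight history is odd, and oddness is enough for soundness.

**Lemma 5.4.** *The result of an odd history is a GCWA\*-solution.*

*Proof.* We show by induction on $j$ that all worlds of $Z_j$ are GCWA\*-solutions. For $j=0$ there are no worlds.

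For $Z\in\mathcal P_j$, let $\kappa(Z)$ arise by replacing each world by its kernel. By Lemma 3.1, this is a configuration. Each world of $Z_{j-1}$ belongs to $\mathcal F$, so it is contained in the kernel of the enclosing world of $Z$. Hence $\kappa$ maps $\mathcal P_j$ to itself. It is monotone and idempotent, and $\kappa(Z)\le Z$.

Suppose $\kappa(Z_j)\ne Z_j$. Given a chain containing $Z_j$, let $Z$ be its least element that is not fixed by $\kappa$. Every smaller element $Z'$ of the chain satisfies
$$Z'=\kappa(Z')\le\kappa(Z)<Z.$$
So $\kappa(Z)$ is comparable with all elements of the chain. Add $\kappa(Z)$ if it is absent, and remove it if it is present. The result is again a chain containing $Z_j$. Its least non-fixed element is still $Z$, because $\kappa(Z)$ is fixed.

This operation pairs off the chains, so $n_j$ is even, a contradiction. Therefore $\kappa(Z_j)=Z_j$, as required. ∎

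### 5.2. Finding a History for a GCWA\*-Solution

**Lemma 5.5.** *Every GCWA\*-solution has the same view as the result of a tight history whose frame has maximum degree at most three.*

*Proof.* Let $W$ be any solution. A *$W$-history* is a tight history together with a map $\pi\colon C\cup\bigcup_uD_u\to\mathit{Const}$ such that

- $\pi$ is the identity on $C$,
- $\pi$ is injective on each set $D_u\cup C$, and
- $\pi(X)\subseteq W$ for the result $X$.

Let $K(W)$ be the union of the sets $\pi(X)$ over all $W$-histories. We will show that $K$ is a selector.

**Claim.** *Let $A_1,\dots,A_n\in K(W)$ with $n\ge0$, and let $D$ be a set of at most $w$ anonymous values. There is a $W$-history in which $D$ is a bag and $\pi$ is the identity on $D$, and whose result $X$ has the following properties. Each $A_i$ belongs to $\pi(X)$, and each $A_i$ with values in $D\cup C$ belongs to $X$.*

*Step 1: Joining the given histories.* For each $i$, choose a $W$-history $H_i$ with map $\pi_i$, and an atom $\alpha_i$ of its result with $\pi_i(\alpha_i)=A_i$. Let $\alpha_i$ be over the node $u_i$.

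Rename the anonymous values of $H_i$ as follows. A value $b\in D_{u_i}$ with $\pi_i(b)\in D$ becomes $\pi_i(b)$. All other values become new values outside $D$, different for different $i$. This renaming is injective, so it preserves tight histories. Adjust $\pi_i$ accordingly. If $A_i$ has its values in $D\cup C$, we now have $\alpha_i=A_i$.

Join the frames by a new node with bag $D$, adjacent to all $u_i$. This gives a frame. The maps $\pi_i$ and the identity on $D\cup C$ combine into a map $\pi$. Let $Y$ be the union of the results of the $H_i$.

*Step 2: Extending $Y$ to a solution.* Start with $U=Y$. We maintain that $\pi(U)\subseteq W$ and that every atom of $U$ is over some node.

If $U$ is not a solution, some sentence $\exists\bar z\,\psi(\bar a,\bar z)$ is false in $U$ although it belongs to $\Psi$ or is required by a body match of a t-tgd. In the first case $\bar a$ lies in $C$. In the second, frontier-guardedness puts its entries in one atom of $U$. So $\bar a$ is over some node $u$.

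Since $W$ is a solution, $W\models\psi(\pi(\bar a),\bar c)$ for some $\bar c$. Obtain $\bar d$ from $\bar c$ by replacing each value $c$ by its unique $\pi$-preimage among $C$ and the entries of $\bar a$, if there is one. Otherwise use a new value $\hat c$, the same for all occurrences of $c$, and put $\pi(\hat c)=c$. Attach to $u$ a leaf whose bag consists of the anonymous entries of $\bar a\bar d$. Add the atoms of $\psi(\bar a,\bar d)$ to $U$. All conditions on the frame and on $\pi$ are preserved.

Termination follows as in [11]. Give depth $0$ to the values in $C$ and in the bags of Step 1. A new value has depth one more than the largest depth in $\bar a$, taken to be $0$ if $\bar a$ is empty. The *rank* of a position is the largest number of special edges on a path ending there. It is finite by weak acyclicity.

Inductively, a value at a position of rank $r$ has depth at most $r+1$. Steps for $\Psi$ use only depths $0$ and $1$. In a step for a t-tgd, copying a frontier variable does not decrease the rank of its position. By the special edges, each position of an existential variable has rank at least the largest depth in $\bar a$, and the value placed there exceeds that depth by at most one.

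So depths are bounded. Each pair of a tgd and a tuple $\bar a$ is treated at most once. By induction on the depth, only finitely many values are created, and the process stops with a solution $U$.

*Step 3: Building the history.* Choose a minimal extension $X\subseteq U$ of $Y$. Run $H_1,\dots,H_n$ one after another, leaving the finished ones unchanged. These steps remain tight, since the worlds of finished components agree at both ends of a step. Finally, pass to the whole tree with world $X$. The configurations in this last set $\mathcal P_j$ correspond to the solutions between $Y$ and $X$, so this step is tight too. As $Y\subseteq X$ and $\pi(X)\subseteq W$, the claim follows.

We now check that $K$ is a selector. Clearly $K(W)\subseteq W$, and $K$ is monotone. The claim with $n=0$ gives a solution $X$ with $\pi(X)\subseteq K(W)$, so $K(W)\models\Psi$.

Suppose $K(W)\models\varphi(\bar a,\bar b)$ for a t-tgd $\varphi\to\exists\bar z\,\psi$. Apply the claim to the atoms of $\varphi(\bar a,\bar b)$, with $D$ the set of their anonymous values. The result $X$ satisfies $\varphi(\bar a,\bar b)$, and hence $\psi(\bar a,\bar d)$ for some $\bar d$. Thus $K(W)\models\psi(\bar a,\pi(\bar d))$. So $K(W)$ is a solution.

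If $W$ is a GCWA\*-solution, Proposition 3.2 gives $K(W)=W$. Applying the claim to all atoms of $W$, with $D=\emptyset$, yields a result $X$ with $\pi(X)=W$. The map $\pi$ fixes $C$ and sends anonymous values to anonymous values. Hence $X$ and $W$ have the same view.

To bound the degree, replace each node of degree $d>3$ by a path of $d$ nodes with the same bag, each taking one of the old edges. The whole path enters the forest when the old node did. The posets $\mathcal P_j$ are unchanged up to isomorphism. ∎

By (1) and Lemmas 5.4 and 5.5, it remains to decide whether some odd history, on a frame of degree at most three, has a result with a refuting view.

### 5.3. Describing Configurations Locally

A *pattern* is a Boolean conjunctive query obtained as follows. Take a nonempty set of atoms from the head of a tgd or from the body of a t-tgd, or take an atom $R(x_1,\dots,x_r)$ with $R\in\tau$. Replace some variables by values, and quantify the rest existentially. The view of an instance is determined by the patterns with values in $C$ that it satisfies.

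Fix a frame. We introduce the following *items*:

- A node $u$ has the item $u$, and an item $(u,\alpha)$ for each atom $\alpha$ over $u$.
- An edge $e=uv$ has the item $e$, an item $(e,\alpha)$ for each atom $\alpha$ over $e$, and items $(u{\to}v,\beta)$ and $(v{\to}u,\beta)$ for each pattern $\beta$ over $e$.

Let $V$ be the set of all items, and $V_e$ the set of items of $e$. Let $V_u$ consist of the items of $u$ and of its incident edges. Then $V_u\cap V_v=V_e$ for $e=uv$.

For $E\subseteq V$, put $I_u=\{\alpha\mid(u,\alpha)\in E\}$. If $e=uv\in E$, let $J_{u\to v}$ be the union of the sets $I_{u'}$ over all nodes $u'$ reachable from $u$ by edges in $E\setminus\{e\}$. If $e\notin E$, let $J_{u\to v}=\emptyset$.

The *code* $[Z]$ of a configuration $Z$ is the set $E$ consisting of

- the nodes and edges of its forest;
- the items $(u,\alpha)$ and $(e,\alpha)$ of these nodes and edges for which $\alpha$ is in the world of their component;
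- the items $(u{\to}v,\beta)$ with $J_{u\to v}\models\beta$.

Since patterns are monotonic, $Z\le Z'$ holds if and only if $[Z]\subseteq[Z']$.

For arbitrary $E\subseteq V$, let $\hat J_{v\to u}$ consist of the atoms of all patterns $\beta$ with $(v{\to}u,\beta)\in E$. Here variables are replaced by new values, separately for each item. Put $I_u^+=I_u\cup\bigcup_v\hat J_{v\to u}$, where $v$ ranges over the neighbours of $u$. We call $E$ *correct at $u$* if the following conditions hold. They depend only on $E\cap V_u$.

1. If $u\notin E$, then $E\cap V_u=\emptyset$.
2. For each incident edge $e$ and each atom $\alpha$ over $e$, we have $(e,\alpha)\in E$ exactly if $e\in E$ and $\alpha\in I_u$.
3. For each edge $e=uv$ and each pattern $\beta$ over $e$, we have $(u{\to}v,\beta)\in E$ exactly if $e\in E$ and $I_u\cup\bigcup_{v'\ne v}\hat J_{v'\to u}\models\beta$.
4. If $u\in E$, then $I_u^+$ satisfies $\Psi$. It also satisfies $(\exists\bar y\,\varphi(\bar a,\bar y))\to\exists\bar z\,\psi(\bar a,\bar z)$ for each t-tgd and each $\bar a$ over $u$.

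**Lemma 5.6.** *A set $E\subseteq V$ is the code of a configuration if and only if it is correct at every node. In that case, for each node $u\in E$, the instance $I_u^+$ has the same view as the world of the component of $u$.*

*Proof.* Let $N$ be a set of neighbours of $u$. Suppose that for all $v\in N$ and all patterns $\beta$ over $uv$, we have $(v{\to}u,\beta)\in E$ exactly if $J_{v\to u}\models\beta$. We first show that for every pattern $\beta$ over $u$,
$$I_u\cup\bigcup_{v\in N}J_{v\to u}\models\beta\iff I_u\cup\bigcup_{v\in N}\hat J_{v\to u}\models\beta.\tag{2}$$
The instance on the right maps homomorphically to the one on the left, fixing $D_u\cup C$. This gives the implication from right to left.

For the converse, take a match of $\beta$ on the left. Substitute into $\beta$ the values of all variables that are mapped into $D_u\cup C$. Assign each atom to one of the sets $I_u$, $J_{v\to u}$ that contains its image. By the connectivity condition on frames, a value outside $D_u\cup C$ occurs in at most one of these sets. Hence the parts share no variables.

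The part assigned to $I_u$ is ground. Any value of $D_u$ that occurs in $J_{v\to u}$ belongs to $D_{uv}$. So a nonempty part assigned to $J_{v\to u}$ is a pattern over $uv$, and it holds in $\hat J_{v\to u}$. Combining the matches of the parts proves (2).

*"Only if" direction:* Conditions 1 and 2 are immediate. For an edge $uv\in E$ we have $J_{u\to v}=I_u\cup\bigcup_{v'\ne v}J_{v'\to u}$. The world of the component of $u$ is $I_u\cup\bigcup_vJ_{v\to u}$. So (2) gives conditions 3 and 4, as well as the statement about views.

*"If" direction:* By condition 1, the nodes and edges in $E$ form a subforest, and $I_u=\emptyset$ outside it. Define the world of a component $P$ as $\bigcup_{u\in P}I_u$.

An atom over two nodes of $P$ is over all nodes and edges on the path between them. By condition 2, the atom items are therefore as required of a code. The items $(u{\to}v,\beta)$ are as required by condition 3 and (2), using induction on the number of nodes on $u$'s side of the edge.

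Finally, by frontier-guardedness, the frontier tuple of any body match in the world of $P$ is over a node of $P$. Condition 4 and (2) then show that this world is a solution. ∎

### 5.4. Counting Chains Locally

A history can be arbitrarily long. At each node we record only the order in which its items appear. A *weak order* is a total preorder, that is, a linear order on the classes of a partition.

**Lemma 5.7.** *Let finite sets $U_u$ be indexed by the nodes of a finite tree, such that the nodes whose sets contain a given element form a connected subtree. Suppose each $U_u$ has a weak order, and that the orders at adjacent nodes agree on their common elements. Then the number of weak orders on $\bigcup_uU_u$ that restrict to all the given orders is odd. In particular, there is at least one.*

*Proof.* First consider two sets. The classes that meet their intersection must be matched with each other. They divide the remaining classes into gaps, including one at each end, and the gaps can be treated independently.

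Let $d(a,b)$ be the number of ways to merge $a$ classes of the first set with $b$ classes of the second, allowing ties. The last merged class comes from the first set, from the second, or from both. Thus $d(a,0)=d(0,b)=1$ and
$$d(a,b)=d(a-1,b)+d(a,b-1)+d(a-1,b-1).$$
These are the Delannoy numbers, and by induction they are all odd. Hence so is the product over the gaps.

For a general tree, remove a leaf. Its set meets the other sets only within the set of its neighbour. By induction, the remaining tree has an odd number of suitable orders. By the case of two sets, each has an odd number of extensions to the leaf. ∎

A history defines a weak order on $V\cup\{\infty\}$. Items are ordered by the first index $j$ for which they belong to $[Z_j]$. Items that never appear form the top class, together with $\infty$.

A *cut* of such an order is a downward closed set that does not contain $\infty$. The cuts here are exactly the codes $[Z_0],\dots,[Z_m]$. Their intersections with $V_u$ are exactly the cuts of the order restricted to $V_u\cup\{\infty\}$.

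**Definition 5.8 (annotation).** An *annotation* of a frame gives each node $u$ a weak order $\preceq_u$ on $V_u\cup\{\infty\}$ such that

- $\infty$ is a greatest element,
- $u$ and its incident edges are strictly below $\infty$, and
- every cut of $\preceq_u$ is correct at $u$.

The orders at the two ends of an edge $e$ must agree on $V_e\cup\{\infty\}$.

Every history induces an annotation by restriction. Conversely, every annotation is induced by a history. Indeed, Lemma 5.7 gives a common extension of the local orders. By Lemma 5.6, its cuts are the codes of a strictly increasing sequence of configurations, from the empty forest to the whole tree.

**Definition 5.9 (refinement).** Let $\bot$ be a new symbol. A *refinement at $u$* chooses, for each class $B$ of $\preceq_u$ strictly below $\infty$, a weak order on $B\cup\{\bot\}$ with two properties:

- The element $\bot$ is least, and all nodes and edges in $B$ are equivalent to it.
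- For every downward closed set $B'$ of this order, the items strictly below $B$ together with $B'\setminus\{\bot\}$ form a set that is correct at $u$.

A *refinement of the annotation* chooses a refinement at each node. The choices at the two ends of an edge $e$ must agree on each set $(B\cap V_e)\cup\{\bot\}$.

**Lemma 5.10.** *A history is odd if and only if its annotation has an odd number of refinements.*

*Proof.* Put $B_j=[Z_j]\setminus[Z_{j-1}]$. The classes of $\preceq_u$ below $\infty$ are the nonempty sets $B_j\cap V_u$. So a refinement consists of independent choices, one for each $j$, of a family of weak orders on the sets $(B_j\cap V_u)\cup\{\bot\}$. The orders in a family must agree along edges and have the two properties of Definition 5.9. Where $B_j\cap V_u$ is empty, there is one order and nothing to check. Let $n'_j$ be the number of such families.

A chain $X_1<\dots<X_r=Z_j$ in $\mathcal P_j$ determines the weak order on $B_j\cup\{\bot\}$ with classes
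$$([X_1]\setminus[Z_{j-1}])\cup\{\bot\},\quad[X_2]\setminus[X_1],\quad\dots,\quad[X_r]\setminus[X_{r-1}].$$
This is a bijection onto the weak orders with the following properties. The element $\bot$ is least, all nodes and edges are equivalent to $\bot$, and $[Z_{j-1}]\cup(B'\setminus\{\bot\})$ is a code for every downward closed $B'$.

By Lemma 5.6, these are exactly the weak orders whose local restrictions form one of the $n'_j$ families. By Lemma 5.7, each family arises from an odd number of them. Hence $n_j\equiv n'_j\pmod2$. The number of refinements is $n'_1\cdots n'_m$, and the lemma follows. ∎

### 5.5. Proof of Theorem 5.1

We consider rooted frames of degree at most three, with ordered children. By Lemma 5.6, the view of the result of a history can be read from the largest cut of the order at the root. We have therefore shown the following:

> $\bar t\notin\mathit{cert}(q,M,S)$ if and only if some annotated frame has a refuting view at its root and an odd number of refinements.

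*Step 1: Labels.* Give the values in each bag distinct names from $\{1,\dots,w\}$, so that a value shared with the parent keeps its name. The *label* of a node $u$ records its names, its incident edges (to the parent, if any, and to the children), the names shared along each edge, and the order $\preceq_u$ written with names. We allow only labels that meet the three local conditions of Definition 5.8.

A label induces on each incident edge $e$ a set of shared names and an order on $V_e\cup\{\infty\}$. Any labelled tree in which these data agree at both ends of each edge describes an annotated frame. Two occurrences of a name denote the same value exactly if the name is shared along the whole path between them.

*Step 2: Vectors.* A *state* consists of such edge data together with a weak order on $B\cup\{\bot\}$ for each of its classes $B$ below $\infty$. Let $Q$ be the set of states. A label and a refinement at its node induce a state on each incident edge.

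Let $H$ be a labelled tree whose top node has a parent edge. Define $\mathbf v(H)\in\mathbb F_2^Q$ as follows. Its entry at $s$ is the parity of the number of ways to choose refinements at the nodes of $H$ such that the parent edge gets state $s$ and both ends of every other edge induce the same state. If adjacent labels disagree, then $\mathbf v(H)=0$.

If $H$ has top label $\lambda$ and immediate subtrees $H_1,\dots,H_d$, then
$$\mathbf v(H)=f_\lambda\bigl(\mathbf v(H_1),\dots,\mathbf v(H_d)\bigr)$$
for a multilinear map $f_\lambda$. Its coefficient at $(s;s_1,\dots,s_d)$ is the parity of the number of refinements at a node labelled $\lambda$ that induce these states. For $d=0$, the map is a constant vector. A root label has no parent edge, and in the same way it gives a multilinear form $f_\lambda$ with values in $\mathbb F_2$.

We must decide whether $f_\lambda(\mathbf v(H_1),\dots,\mathbf v(H_d))\ne0$ for some trees $H_i$ and some root label $\lambda$ with a refuting view.

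*Step 3: The algorithm.* Start with an empty list of vectors. Apply the maps $f_\lambda$ of all non-root labels to all tuples of listed vectors. Whenever a value lies outside the span of the list, append it and repeat. At most $|Q|$ vectors are appended.

Every listed vector has the form $\mathbf v(H)$. By multilinearity and induction on $H$, the final list spans all vectors $\mathbf v(H)$. Again by multilinearity, it suffices to evaluate the forms of the refuting root labels on all tuples of listed vectors. We have $\bar t\in\mathit{cert}(q,M,S)$ exactly if all these values are zero.

*Step 4: Running time.* Let $\ell$ be the size of $M$ and $q$, with arities written in unary. The numbers of atoms and patterns over a node, and hence $|V_u|$, are bounded by some
$$N=(|C|+w+2)^{O(\ell)}.$$
There are $2^{O(N\log N)}$ labels, states, and refinements at a node. The set $\Psi$ is computed by evaluating the bodies of the st-tgds on $S$. Correctness at a node and the test for a refuting view take time $N^{O(\ell)}$ by exhaustive search. Since $d\le3$, Step 3 takes time polynomial in the numbers of labels and states.

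For fixed $M$ and $q$, the number $N$ is polynomial in the size of $S$, and the total time is exponential. If $M$ and $q$ are part of the input, $N$ is at most exponential, and the total time is doubly exponential. ∎

**Remark 5.11.** As in [14], the source instance is not needed once the data has been exchanged. Given any universal solution in the sense of [11], such as the core, replace $\Psi$ by the set of all sentences $\exists\bar z\,\psi(\bar a,\bar z)$ true in it, where $\psi$ is the head of an st-tgd and $\bar a$ consists of constants. This set contains $\Psi$ and holds in every solution. It therefore defines the same solutions, and the algorithm applies unchanged.

## 6. Conclusion

The polynomial-time evaluation of universal queries for packed st-tgds does not extend to full guarded target tgds. For st-tgds together with weakly acyclic frontier-guarded t-tgds, the exact worst-case complexity is EXPTIME in the data and 2EXPTIME combined. Decidability is lost if this class is enlarged to allow keys or arbitrary full t-tgds.

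These bounds concern classes of mappings, and they leave open which individual mappings with t-tgds are tractable. We also do not know whether weak acyclicity is necessary for decidability. It is used only in Step 2 of the proof of Lemma 5.5, but the method depends on it. For example, under $E(x,y)\to\exists z\,E(y,z)$ every nonempty finite relation $E$ contains a cycle, and long cycles cannot be unravelled into finite trees.
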